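\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Consensus of Multiple Linear Systems Under Undirected Switching Topologies: An Exact Averaging Criterion}
\author{Claude}
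\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical linear time invariant (LTI) agents are considered on weighted undirected switching networks whose Laplacian is at most $b$ and whose average over every time window of length $T$ has connectivity at least $\delta$. Averaging gives consensus of unstable agents when $T$ is small enough. We replace this hypothesis by exact conditions for exponential consensus that is uniform over all such networks, of every size. First, for any LTI protocol and any $T$, a frequency-domain inequality is shown to be necessary and sufficient on leaderless networks, and sufficient on leader-following ones. Second, when controllers may exchange their states, we characterize the stabilizable and detectable agents for which a successful LTI protocol exists. Third, for stabilizable agents that measure relative states, such a protocol exists for the leader-following problem if and only if $T\max\re\lambda(A)<w\tan(w/2)$, where $w\in(0,\pi)$ solves $(\sin w)/w=1-\delta/b$. Above this bound, every LTI protocol is destabilized by some finite periodic network in the class.
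\end{abstract}

\section{Introduction}

Consensus is the basic coordination task of a multi-agent system. For identical LTI agents on a fixed graph it has a complete theory. A Nyquist test at the Laplacian eigenvalues decides whether a given protocol works \cite{fax}, and there are exact conditions, relating the instability of the agent to the Laplacian eigenratio, for a protocol to exist \cite{you}.

Much less is known when the graph switches and is only jointly connected. The first results \cite{scardovi,nicheng,su} exclude exponentially unstable agents. Ni, Wang and Xiong \cite{nwx} asked how the switching and the agent dynamics act together. Building on the fast switching analysis of \cite{stilwell}, they averaged the network over successive windows of length at most $T$ and designed the gain from a lower bound $\delta$ on the averaged spectra. Their results concern stabilizable and detectable agents, but require $T$ to be small enough. Two questions remain. For which $T$ does a given protocol work? For which $T$ does any protocol work?

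Later papers give sufficient conditions. Weakly unstable agents are treated in \cite{qin}. Wang, Zhu and Feng \cite{wang}, and recently Chen, Liu and Huang \cite{chen} for the leader-following problem, tolerate an instability determined by products of projections onto the kernels of the Laplacians. The gain in \cite{chen} depends on the number of agents. For discrete-time optimization algorithms, Van Scoy and Lessard \cite{vl20} give sufficient matrix inequalities that do not depend on this number. For the related flow $\dot x=-S(t)x$ under persistent excitation, Chitour, Mason and Prandi \cite{chitour} find the worst decay rate up to dimension-dependent factors. We know of no earlier necessary and sufficient test for general agents and a finite window.

This paper answers both questions for weighted undirected networks and LTI protocols, when exponential consensus is required uniformly over all networks with given window length $T$, averaged connectivity $\delta$ and Laplacian bound $b$. The number of agents and the dwell time are not restricted. Instead of approximating the network by its average, we turn the bound on the average into a family of quadratic inequalities, one for each filter of length $T$. We then prove that this family loses no information.

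Several tools are borrowed. Sufficiency follows the method of integral quadratic constraints \cite{mr}. Proving necessity by separating convex sets is familiar from robust control \cite{mt,shamma,meinsma}, where constant multipliers like our $\Lambda$ and $S$ occur; see also \cite{vl19}. The design uses Nevanlinna--Pick interpolation, as in the gain margin problem \cite{kt}, and the observer structure of \cite{nwx}. The new ingredients are the window multipliers and the finite graphs that show them to be exact.

The contributions are the following.
\begin{itemize}
\item A frequency-domain criterion is given for every LTI agent, LTI protocol and window length. It is necessary and sufficient on leaderless networks and sufficient on leader-following networks (Theorem \ref{main}).
\item For protocols that may exchange controller states, the stabilizable and detectable agents that admit a successful protocol are characterized (Theorem \ref{exist} and Remark \ref{shift}).
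\item With relative state measurements, the critical window for these protocols is found in closed form. It is exact for the leader-following problem itself (Theorem \ref{critical}).
\end{itemize}

Section 2 formulates the problem and proves the window inequality. Section 3 gives the criterion, and Section 4 treats observer-based design. Section 5 solves two examples and Section 6 concludes. A graph construction is deferred to the Appendix.

\section{Problem Formulation and Preliminaries}

Consider $N$ agents and a leader,
\begin{equation}\label{agents}
\dot x_i=Ax_i+Bu_i,\quad y_i=Cx_i\quad(i=1,\dots,N),\qquad \dot x_0=Ax_0,\quad y_0=Cx_0 .
\end{equation}
A network consists of link weights $a_{ij}(t)=a_{ji}(t)\ge0$ and leader weights $d_i(t)\ge0$, for $t\ge0$. They are piecewise constant, with finitely many switches in each bounded interval. The structure matrix is $\cH(t)=\mathcal L(t)+\diag(d_i(t))$, where $\mathcal L(t)$ is the Laplacian of the weights $a_{ij}(t)$.

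For a \emph{leader-following} network we put $\cE=\R^N$ and $\varepsilon_i=x_i-x_0$. For a \emph{leaderless} network, $N\geq2$ and all $d_i$ vanish; we put $\cE=\one^\perp$ and $\varepsilon_i=x_i-\frac1N\sum_jx_j$.

\begin{definition}{\bf (Admissible networks)}
Fix $0<\delta<b$ and $T>0$. A network of either kind and of any size is admissible if, for all $t\ge0$,
\begin{equation}\label{adm}
\cH(t)\preceq bI,\qquad \frac1T\int_t^{t+T}\cH(s)\,ds\succeq\delta I\quad\text{on }\cE .
\end{equation}
Throughout the paper, $c=1-\delta/b\in(0,1)$.
\end{definition}

An undirected network that takes finitely many values, has a dwell time, and is jointly connected on contiguous intervals of length at most $T_0$, as in \cite{nwx}, is admissible for $T=2T_0$ and some $\delta,b$. Indeed, every window then contains one of those intervals.

A \emph{protocol} is a finite-dimensional LTI controller, the same for all agents and all networks:
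\begin{equation}\label{protocol}
\dot\eta_i=A_c\eta_i+B_c\begin{pmatrix}z_i\\ \hat z_i\end{pmatrix},\qquad
u_i=C_c\eta_i+D_c\begin{pmatrix}z_i\\ \hat z_i\end{pmatrix},
\end{equation}
where
\[
z_i=\sum_ja_{ij}(y_j-y_i)+d_i(y_0-y_i),\qquad
\hat z_i=\sum_ja_{ij}(E\eta_j-E\eta_i)-d_iE\eta_i .
\]
Here $E\eta_i$ is the message sent by controller $i$. Static feedback, dynamic feedback without messages, and distributed observers are all included.

Let $\Xi$ be the matrix whose $i$th column stacks $\varepsilon_i$ and $\eta_i$. In the leaderless case we subtract the mean from the $\eta_i$ as well. The rows of $\Xi$ lie in $\cE$, and
\begin{equation}\label{closed}
\dot\Xi=\bA\Xi-\bB\bC\,\Xi\,\cH(t),\qquad
\bA=\begin{pmatrix}A&BC_c\\0&A_c\end{pmatrix},\quad
\bB=\begin{pmatrix}BD_c\\B_c\end{pmatrix},\quad
\bC=\begin{pmatrix}C&0\\0&E\end{pmatrix}.
\end{equation}

\begin{definition}{\bf (Uniform consensus)}
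System (\ref{closed}) achieves uniform consensus if there are $k_0,\alpha>0$ such that $\|\Xi(t)\|\le k_0e^{-\alpha t}\|\Xi(0)\|$ for every admissible network and every solution with rows in $\cE$. It achieves uniform leader-following consensus if this holds for the admissible leader-following networks.
\end{definition}

Put $\bA_b=\bA-b\bB\bC$, and let $M(t)$ be the restriction of $I-\cH(t)/b$ to $\cE$. In an orthonormal basis of $\cE$, (\ref{closed}) and (\ref{adm}) become
\begin{equation}\label{loop}
\dot\Xi=\bA_b\Xi+b\bB V,\qquad V=YM(t),\qquad Y=\bC\Xi,
\end{equation}
\begin{equation}\label{gain}
0\preceq M(t)\preceq I,\qquad \int_t^{t+T}M(s)\,ds\preceq cTI .
\end{equation}
Let $m$ be the number of rows of $\bC$. The $m\times m$ transfer matrix from $V$ to $Y$, and its impulse response, are
\[
F(s)=b\,\bC(sI-\bA_b)^{-1}\bB,\qquad f(t)=b\,\bC e^{\bA_bt}\bB\quad(t\ge0).
\]

We write $\He Z=(Z+Z^*)/2$. States carry the Frobenius norm and coefficient matrices the operator norm. Signals carry the inner product $\langle V,Y\rangle=\int_\R\tr(V^TY)\,dt$. A \emph{window filter} is a real matrix function $\Phi\in L^2[0,T]$ with any finite number of rows, extended by zero. We put
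\[
\hat\Phi(\omega)=\int_0^Te^{-\ii\omega s}\Phi(s)\,ds,\qquad R_\Phi=\int_0^T\Phi(s)^T\Phi(s)\,ds .
\]

The following inequality takes the place of the usual averaging lemma.

\begin{lemma}\label{iqc}
Let $M$ satisfy (\ref{gain}) for all $t\in\R$, let $Y\in L^2(\R)$ have $m$ rows, and let $V=YM$. Let $\Lambda\succeq0$ and $S=-S^T$ be real $m\times m$ matrices, let $\Phi$ be a window filter with $m$ columns, and put
\begin{equation}\label{X}
X=\Lambda+S+cTR_\Phi .
\end{equation}
Then $\langle V,XY\rangle\ge\langle V,\Lambda V\rangle+\|\Phi*V\|^2$.
\end{lemma}
\pf
We have $\langle V,XY\rangle=\tr(XQ)$, where $Q=\int YMY^Tdt$. Since $Q$ is symmetric, $\tr(SQ)=0$. Since $M^2\preceq M$, we have $\tr(\Lambda Q)\ge\langle V,\Lambda V\rangle$.

Fix $t$ and a row $\varphi$ of $\Phi$. Put $a(s)=\varphi(s)Y(t-s)$ and $g=(\varphi*V)(t)=\int_0^Ta(s)M(t-s)\,ds$. The Cauchy--Schwarz inequality and (\ref{gain}) give
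\[
|g|^2=\int_0^Ta(s)M(t-s)g^Tds\le\Big(\int_0^Ta(s)M(t-s)a(s)^Tds\Big)^{1/2}\big(cT|g|^2\big)^{1/2}.
\]
Hence $|g|^2\le cT\int_0^Ta(s)M(t-s)a(s)^Tds$. Integrating over $t$ and summing over the rows yields $\|\Phi*V\|^2\le cT\tr(R_\Phi Q)$.
\epf

We shall also use a classical eigenvalue computation.

\begin{lemma}\label{kernel}
For $x>0$, let $w\in(0,\pi)$ solve $w\tan(w/2)=x$. The operator on $L^2[0,1]$ with kernel $e^{-x|s-s'|}$ has norm $\vartheta(x)=(\sin w)/w$, attained at the positive eigenfunction $\cos(w(s-\frac12))$. The function $\vartheta$ decreases strictly from $1$ to $0$.
\end{lemma}
\pf
The image $\psi$ of $\varphi$ is the unique solution of $-\psi''+x^2\psi=2x\varphi$ with $\psi'(0)=x\psi(0)$ and $\psi'(1)=-x\psi(1)$. The stated cosine satisfies these boundary conditions, so it is an eigenfunction with eigenvalue $2x/(x^2+w^2)=(\sin w)/w$. The kernel and the eigenfunction are positive, so this eigenvalue is the norm by Schur's test. Finally, $w$ increases from $0$ to $\pi$ with $x$.
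\epf

\section{Consensus of Multiple LTI Systems}

This section shows that Lemma \ref{iqc} captures everything an admissible network can do. One obstacle is that a matrix function satisfying (\ref{gain}) need not come from a graph with nonnegative weights. The next lemma, proved in the Appendix, removes it.

\begin{lemma}\label{realize}
Let $M(t)$ be a piecewise constant, periodic, real symmetric matrix function with $0\preceq M(t)\prec I$ and $\sup_t\|\int_t^{t+T}M(s)\,ds\|<cT$. For every $\theta\in(0,1)$ there are an admissible leaderless network with the same period, and a constant matrix $U$ with orthonormal columns in $\one^\perp$, such that $(I-\cH(t)/b)U=\theta\,UM(t)$ for all $t$.
\end{lemma}

\begin{theorem}\label{main}
Let $\bA,\bB,\bC$ be any real matrices of compatible sizes, and let $0<\delta<b$ and $T>0$. For the system $\dot\Xi=\bA\Xi-\bB\bC\Xi\cH(t)$, the following are equivalent.
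\begin{itemize}
\item[(i)] Uniform consensus is achieved.
\item[(ii)] There is $\alpha>0$ such that, on each periodic admissible leaderless network, every solution with rows in $\cE$ is $O(e^{-\alpha t})$. The implied constant may depend on the network.
\item[(iii)] $\bA_b$ is Hurwitz, and there are real matrices $\Lambda\succ0$, $S=-S^T$ and a window filter $\Phi$ such that
\begin{equation}\label{fdi}
\He\big[(\Lambda+S+cTR_\Phi)F(\ii\omega)\big]\prec\Lambda+\hat\Phi(\omega)^*\hat\Phi(\omega)\qquad\text{for all }\omega\in\R .
\end{equation}
\end{itemize}
\end{theorem}

\pf
Clearly (i) implies (ii).

\medskip\noindent\emph{(iii) implies (i).}
The difference of the two sides of (\ref{fdi}) is continuous and tends to $\Lambda$ as $|\omega|\to\infty$. It is therefore at least $\epsilon I$ for some $\epsilon>0$. Consequently (iii) still holds when $\bA$ is replaced by $\bA+\alpha I$ with $\alpha>0$ small. This replacement multiplies solutions by $e^{\alpha t}$. So it suffices to show that (iii) implies $\|\Xi(t_1)\|\le k_0\|\Xi(0)\|$, with $k_0$ independent of $t_1$ and of the network.

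Replace $M$ by zero outside $[0,t_1]$. Then (\ref{gain}) holds on $\R$ and $\Xi(t_1)$ is unchanged. Extend all signals by zero to $t<0$. They belong to $L^2$, and $Y=Y_0+f*V$ with $Y_0(t)=\bC e^{\bA_bt}\Xi(0)$. By Plancherel's theorem and Lemma \ref{iqc},
\[
\epsilon\|V\|^2\le\langle V,\Lambda V\rangle+\|\Phi*V\|^2-\langle V,X(f*V)\rangle\le\langle V,XY_0\rangle .
\]
Thus $\|V\|\le\epsilon^{-1}\|XY_0\|$. Since $\bA_b$ is Hurwitz, variation of constants in (\ref{loop}) gives the required bound. All constants are independent of the number of columns of $\Xi$.

\medskip\noindent\emph{(ii) implies (iii).}
The constant network with $N=2$ and $a_{12}=b/2$ has $M=0$, so $\bA_b$ is Hurwitz. Decrease the number $\alpha$ in (ii) so that $\bA_b+\alpha I$ is Hurwitz too. Suppose that (\ref{fdi}) has no solution. We construct a network that violates (ii).

\smallskip\noindent\emph{Step 1: a spectral measure.}
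Consider the real Banach space of continuous Hermitian matrix functions on the compact space $\bar\R=\R\cup\{\infty\}$. The functions
\[
\Psi=\Lambda+\hat\Phi^*\hat\Phi-\He(XF),\qquad \Lambda\succeq0,\quad S=-S^T,
\]
with $X$ as in (\ref{X}), form a convex cone, because filters can be stacked. Since $\Psi(\infty)=\Lambda$, this cone misses the open cone of everywhere positive definite functions. The Hahn--Banach and Riesz theorems give a nonzero positive semidefinite matrix measure $\mu$ on $\bar\R$ with $\int\tr(\Psi\,d\mu)\le0$ for all such $\Psi$. As $\Psi(-\omega)=\overline{\Psi(\omega)}$, we may average $\mu$ with its conjugate reflection and assume $d\mu(-\omega)=\overline{d\mu(\omega)}$.

The matrix $Q=\int_\R F(\ii\omega)\,d\mu(\omega)$ is then real, and
\[
\tr(\Lambda\mu(\bar\R))+\int_\R\tr(\hat\Phi\,d\mu\,\hat\Phi^*)\le\tr\big((\Lambda+S+cTR_\Phi)Q\big).
\]
Varying $S$ alone shows that $Q$ is symmetric. Varying $\Lambda$ alone gives $\mu(\bar\R)\preceq Q$. So $Q=Z_0Z_0^T$, where $Z_0$ is a real $m\times k$ matrix of rank $k\ge1$. All values of $\mu$ have range in that of $Z_0$. Hence $\mu=Z_0\nu Z_0^T$ on $\R$, for a positive semidefinite $k\times k$ measure $\nu$ with the same symmetry. Now take $\Lambda=S=0$ and $\Phi=\psi Z_0^+$, where $Z_0^+$ is a left inverse and $\psi\in L^2[0,T]$ is any real row. Together with the definition of $Q$, this gives
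\begin{equation}\label{nu}
\nu(\R)\preceq I,\qquad \int\hat\psi\,d\nu\,\hat\psi^*\le cT\|\psi\|^2,\qquad \int F(\ii\omega)Z_0\,d\nu(\omega)=Z_0 .
\end{equation}

\smallskip\noindent\emph{Step 2: finitely many frequencies.}
For $\re s>-\alpha$, define a linear map on $\mathbb C^{m\times k}$ by
\[
\mathcal T_\nu(s)Z=\int F(s+\ii\omega)Z\,d\nu(\omega).
\]
The function $\det(I-\mathcal T_\nu(s))$ is holomorphic. It vanishes at $0$ by (\ref{nu}), and it tends to $1$ as $s\to+\infty$.

For $\tau>0$, restrict $\nu$ to $[-\tau,\tau]$ and round each frequency towards zero to a multiple of $2\pi/\tau$. The resulting measure has finite support and the same symmetry. As $\tau\to\infty$, its Fourier transform converges to that of $\nu$ uniformly on $[-T,T]$. The quadratic form in (\ref{nu}) therefore changes by $o(1)\|\psi\|^2$. Multiplying by suitable factors that are less than $1$ and tend to $1$, we obtain measures $\nu_\tau$ with $\nu_\tau(\R)\prec I$ whose quadratic forms have norm less than $cT$.

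Since $F$ is bounded and uniformly continuous on $\re s\ge-\alpha$, we have $\mathcal T_{\nu_\tau}\to\mathcal T_\nu$ locally uniformly. By Hurwitz's theorem, for some $\tau$ there are $s_0$ and $Z$ with
\[
\re s_0>-\alpha,\qquad Z\ne0,\qquad \mathcal T_{\nu_\tau}(s_0)Z=Z .
\]

\smallskip\noindent\emph{Step 3: a periodic matrix gain.}
Put $\kappa(t)=\int e^{\ii\omega t}d\nu_\tau(\omega)$, which is real. Let $G(t)$ be the block row formed by the real and imaginary parts of the matrices $e^{\ii\omega t}\nu_\tau(\{\omega\})^{1/2}$, as $\omega$ runs over the support. Then $G$ is real and $\tau$-periodic, and $G(t)G(t')^T=\kappa(t-t')$. Define $M(t)=G(t)^TG(t)$.

We have $\|M(t)\|=\|\kappa(0)\|<1$. The matrix $\int_t^{t+T}M(s)\,ds$ equals $\mathcal G^*\mathcal G$, where $\mathcal G$ sends $x$ to the function $G(t+\cdot)x$ on $[0,T]$. The operator $\mathcal G\mathcal G^*$ has kernel $\kappa(s-s')$. After the reflection $s\mapsto T-s$, its quadratic form is $\int\hat\psi\,d\nu_\tau\hat\psi^*$. So the norm of $\int_t^{t+T}M(s)\,ds$ is a constant less than $cT$.

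Now set
\[
V(t)=e^{s_0t}ZG(t),\qquad \Xi(t)=\int_0^\infty e^{\bA_bs}\,b\bB V(t-s)\,ds .
\]
Then
\[
\bC\Xi(t)M(t)=e^{s_0t}\Big(\int_0^\infty f(s)e^{-s_0s}Z\kappa(-s)\,ds\Big)G(t)=e^{s_0t}\big(\mathcal T_{\nu_\tau}(s_0)Z\big)G(t)=V(t).
\]
So $\Xi$ is a complex solution of (\ref{loop}). It is nonzero, since $V\equiv0$ would give $Z\kappa\equiv0$ and hence $Z=0$. As $\Xi(t+\tau)=e^{s_0\tau}\Xi(t)$, the monodromy operator of (\ref{loop}) has spectral radius greater than $e^{-\alpha\tau}$.

\smallskip\noindent\emph{Step 4: a network.}
Replace $M$ by its piecewise constant sampling on a fine periodic grid, and choose $\theta<1$ close to $1$. By continuity, the sampled $M$ satisfies the hypotheses of Lemma \ref{realize}, and the monodromy operator for the gain $\theta M$ still has spectral radius greater than $e^{-\alpha\tau}$. So (\ref{loop}) with gain $\theta M$ has a real solution $\Xi$ that is not $O(e^{-\alpha t})$. On the network given by Lemma \ref{realize}, $\Xi U^T$ is a solution with rows in $\one^\perp$ and the same norm. This contradicts (ii).
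\epf

When a single signal is coupled through the network, the criterion has a simple dual form.

\begin{corollary}\label{scalar}
Let $m=1$ and let $\bA_b$ be Hurwitz. Uniform consensus fails if and only if there is an even positive measure $\nu$ on $\R$ with
\[
\nu(\R)\le1,\qquad \int\re F(\ii\omega)\,d\nu\ge1,\qquad \int|\hat\psi|^2d\nu\le cT\|\psi\|^2\quad\text{for all real }\psi\in L^2[0,T].
\]
\end{corollary}
\pf
If uniform consensus fails, (\ref{fdi}) has no solution and (\ref{nu}) supplies $\nu$. Conversely, integrating (\ref{fdi}) against such a $\nu$ would give $X<\Lambda+cTR_\Phi=X$.
\epf

\begin{remark}\rm
Applied to $\bA+\alpha I$, Theorem \ref{main} determines the exact worst-case convergence rate. Inequality (\ref{fdi}) is linear in $\Lambda$, $S$ and the positive semidefinite kernel $\Phi(s)^T\Phi(s')$, and it survives small $L^2$ changes of $\Phi$. Step functions on finer and finer grids therefore give finite-dimensional convex tests. For Hurwitz $\bA_b$, one of these succeeds exactly when uniform consensus holds.
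\end{remark}

\begin{remark}\rm
Classical averaging corresponds to the constant filter $\Phi=I/T$. With $\Lambda=\lambda I$ and $S=0$, (\ref{fdi}) reads
\[
(\lambda+c)\He F(\ii\omega)\prec\Big(\lambda+\frac{\sin^2(\omega T/2)}{(\omega T/2)^2}\Big)I .
\]
Suppose that $\bA_b$ is Hurwitz and $c\He F(\ii\omega)\prec I$ for all $\omega$, which is the circle criterion for the sector $[\delta,b]$. Since $F(\infty)=0$, the inequality then holds if we choose first $\lambda$ and then $T$ small.

This covers the gain $K=B^TP$ of \cite{nwx}, where $P\succ0$ and $PA+A^TP-2\delta PBB^TP\prec0$. Take $(\bA,\bB,\bC)=(A,B,K)$. The Riccati inequality makes $\bA_b$ Hurwitz. Evaluated at $(\ii\omega I-\bA_b)^{-1}bBv$, it gives $\re y^*v>c|y|^2$ whenever $y=F(\ii\omega)v\ne0$. So $c\|F(\ii\omega)\|<1$, and this gain works for all $T$ below a bound that is independent of $N$.
\end{remark}

\begin{remark}\rm
For directed graphs, the spectra of the averages over contiguous windows do not support such a conclusion. Let $A=3$, $B=1$ and $P=4$, so that $2AP-2P^2+1<0$. Let successive windows of equal length carry the paths $0\to1\to2$ and $0\to2\to1$ alternately. Each window average has only the eigenvalue $1$. The average over two windows has the eigenvalue $1/2$, and $A-P/2>0$. The loop with $K=P$ is therefore unstable for all short windows.
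\end{remark}

\section{Observer-Based Leader-Following Consensus}

We now ask whether any protocol (\ref{protocol}) succeeds. Let $A_+$ and $C_+$ be the restrictions of $A$ and $C$ to the invariant subspace of the eigenvalues with positive real part. Let $\mathcal U$ be the finite-dimensional space of the signals
\[
y(t)=C_+e^{A_+t}x\quad(t\le0),\qquad y(t)=0\quad(t>0).
\]
The answer is that one window filter must retain enough of the energy of each of these signals.

\begin{theorem}\label{exist}
Let $(A,B)$ be stabilizable, let $(A,C)$ be detectable, and let $A$ have no imaginary eigenvalue. Some protocol (\ref{protocol}) achieves uniform consensus if and only if there is a window filter $\Phi$ with
\begin{equation}\label{pick}
\|\Phi*y\|^2>cT\langle y,R_\Phi y\rangle\qquad\text{for all nonzero }y\in\mathcal U .
\end{equation}
\end{theorem}

\pf
\emph{Necessity.} Take $\Lambda,S,\Phi$ from Theorem \ref{main}. Given a nonzero $y\in\mathcal U$, let $v=(y,0)$ be $y$ padded with zeros in the message coordinates. For $t\le0$, the vector $\xi(t)=(e^{At}x,0)$ satisfies $\bC\xi=v$ and $\dot\xi=\bA\xi=\bA_b\xi+b\bB v$, and it decays as $t\to-\infty$. Hence $f*v=v$ on $t\le0$, which contains the support of $v$. By (\ref{fdi}) and Plancherel's theorem,
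\[
\langle v,(\Lambda+cTR_\Phi)v\rangle=\langle v,X(f*v)\rangle<\langle v,\Lambda v\rangle+\|\Phi*v\|^2 .
\]
So the columns of $\Phi$ that act on $y$ satisfy (\ref{pick}).

\medskip\noindent\emph{Sufficiency.} If $A$ is Hurwitz, take $u_i=0$. Otherwise, note that $(A_+,C_+)$ is observable. Say that a stable transfer matrix \emph{maps $C_+$ to $C'$} if its response to $C_+e^{A_+t}x$, applied from $t=-\infty$, is $C'e^{A_+t}x$ for all $x$. We first construct a stable, strictly proper, rational $F$ that satisfies (\ref{fdi}) and maps $C_+$ to itself.

Let $J$ be the transfer matrix with impulse response $2\int\Phi(s)^T\Phi(s+t)\,ds$, $t\ge0$. Then $\He J(\ii\omega)=\hat\Phi(\omega)^*\hat\Phi(\omega)$. Combinations of decaying exponentials are dense in $L^1(0,\infty)$. So for any $\epsilon>0$ there is a stable, strictly proper, real rational $J_1$ with $\|J-J_1\|\le\epsilon$ on the imaginary axis. Let $J_1$ map $C_+$ to $C_1$, and put
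\[
C_2=C_1-(2\epsilon I+cTR_\Phi)C_+,\qquad
P=\int_{-\infty}^0e^{A_+^Tt}\big(C_+^TC_2+C_2^TC_+\big)e^{A_+t}dt .
\]
For the signal $y\in\mathcal U$ generated by $x$,
\[
\tfrac12x^TPx\ge\|\Phi*y\|^2-cT\langle y,R_\Phi y\rangle-3\epsilon\|y\|^2 .
\]
By (\ref{pick}) we can fix $\epsilon$ so that $P\succ0$. Also $A_+^TP+PA_+=C_+^TC_2+C_2^TC_+$.

Let $\Theta$ be the transfer matrix from $v$ to $p$ of the system
\[
\dot\chi=A_+\chi+P^{-1}(C_++C_2)^T(v-C_+\chi),\qquad p=C_2\chi+v-C_+\chi .
\]
Direct computation gives
\[
\frac{d}{dt}\chi^TP\chi=2v^Tp-2|v-C_+\chi|^2 .
\]
With $v=0$, this identity and observability show that the system is asymptotically stable. The identity also shows that it is passive, so $\He\Theta(\ii\omega)\succeq0$. Moreover $\Theta(\infty)=I$. The input $v=C_+e^{A_+t}x$ produces $\chi=e^{A_+t}x$, so $\Theta$ maps $C_+$ to $C_2$. Set
\[
\Lambda=(1+2\epsilon)I,\qquad S=0,\qquad X=\Lambda+cTR_\Phi,\qquad F=X^{-1}(I+J_1-\Theta).
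\]
Then $F$ is stable and strictly proper, and it maps $C_+$ to $X^{-1}(C_++C_1-C_2)=C_+$. Since $\He(XF)\preceq(1+\epsilon)I+\hat\Phi^*\hat\Phi$, it satisfies (\ref{fdi}).

It remains to realize $F$ by a protocol. Let $(A_F,B_F,C_F)$ be a realization of $F$ with $A_F$ Hurwitz, and let $W=\int_0^\infty e^{A_Ft}B_FC_+e^{-A_+t}dt$. Then $WA_+-A_FW=B_FC_+$ and $C_FW=C_+$, whence
\[
(I-F(s))C_+(sI-A_+)^{-1}=C_F(sI-A_F)^{-1}W .
\]
So $(I-F(s))C(sI-A)^{-1}$ is stable. Choose $K$ and $K_o$ with $A+BK$ and $A-K_oC$ Hurwitz. Then
\[
\Gamma(s)=I-(I-F(s))\big(I+C(sI-A)^{-1}K_o\big)
\]
is stable and strictly proper. Using a minimal realization of $\Gamma$, define the protocol
\begin{equation}\label{observer}
\dot{\hat\varepsilon}_i=A\hat\varepsilon_i+Bu_i+K_or_i,\qquad u_i=K\hat\varepsilon_i,\qquad
o_i=\Gamma(s)r_i,\qquad r_i=o_i+\frac{\hat z_i-z_i}{b},
\end{equation}
with message $E\eta_i=C\hat\varepsilon_i+o_i$. It has the form (\ref{protocol}).

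Collect the agents' variables as columns, subtracting means in the leaderless case. Put $e=\hat\varepsilon-\varepsilon$, $Y=Ce+o$ and $V=YM$. Then $(\hat z-z)/b=V-Y$, so
\[
r=V-Ce,\qquad \dot e=(A-K_oC)e+K_oV,\qquad o=\Gamma(s)r .
\]
This subsystem has the form (\ref{loop}) with a Hurwitz state matrix. In terms of transfer matrices, $r=(I+C(sI-A)^{-1}K_o)^{-1}V$ and $V-Y=(I-\Gamma)r=(I-F)V$. So its transfer matrix from $V$ to $Y$ is $F$. By Theorem \ref{main}, its state decays exponentially, uniformly over all admissible networks. Since $\dot\varepsilon=(A+BK)\varepsilon+BKe$, the same holds for $\varepsilon$.
\epf

\begin{remark}\label{shift}\rm
Replacing $(A,A_c)$ by $(A+\alpha I,A_c+\alpha I)$ multiplies all solutions by $e^{\alpha t}$. Hence $A$ admits a successful protocol if and only if $A+\alpha I$ does for some $\alpha>0$, and then $\alpha$ can be taken arbitrarily small. Agents with imaginary eigenvalues are thus covered by applying Theorem \ref{exist} to $A+\alpha I$.
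\end{remark}

When the unstable part of the state is measured, condition (\ref{pick}) can be solved explicitly. Leader-following networks alone already force the resulting bound.

\begin{theorem}\label{critical}
Let $\rho=\max\re\lambda(A)$. Let $w\in(0,\pi)$ solve $(\sin w)/w=1-\delta/b$, and put $x^*=w\tan(w/2)$.
\begin{itemize}
\item[(1)] If $\rho T>x^*$, then for any $B$, $C$ and any protocol (\ref{protocol}) there is a periodic admissible leader-following network on which (\ref{closed}) has an exponentially growing solution.
\item[(2)] Let $(A,B)$ be stabilizable, and let $C$ be injective on the invariant subspace of the eigenvalues of $A$ with nonnegative real part (for example, $C=I$). Then some protocol (\ref{protocol}) achieves uniform leader-following consensus if and only if
\begin{equation}\label{threshold}
\rho T<w\tan(w/2).
\end{equation}
The same statement holds for uniform consensus.
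\end{itemize}
\end{theorem}

\pf
By Lemma \ref{kernel}, $\vartheta(x^*)=c$.

(1) If $\bA_b$ has an eigenvalue with positive real part, take one follower with $d_1=b$. Assume from now on that it has none. We use a cluster that is cut off from the leader and whose members are gradually replaced.

Choose $\beta$ with $x^*/T<\beta<\rho$. For an integer $n$, put $h=T/n$ and $\theta=e^{-\beta h}$. As $n\to\infty$, the number $n^{-1}\|[\theta^{|k-l|}]_{k,l=1}^n\|$ tends to $\vartheta(\beta T)<c$. Fix $n$ for which it is less than $c$.

For a large integer $q$, put $n_j=\lfloor q\theta^j\rfloor$, so that $n_1\ge1$ and $n_j=0$ for $j>q$. For each $k$ modulo $2q$ and each $j\ge1$, create $n_j$ followers that belong to the cluster during the steps $k,\dots,k+j-1$ modulo $2q$. Step $l$ is the interval $[lh,(l+1)h)$. The cluster always has $\sigma=\sum_jjn_j$ members. Link its members pairwise with weight $b/\sigma$. Link every other follower to the leader with weight $b$. There are no other links. During step $l$,
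\[
\cH=b(I-g_lg_l^T),\qquad M=g_lg_l^T,
\]
where $g_l$ is the indicator vector of the cluster divided by $\sqrt\sigma$.

The overlaps $\kappa_i=g_l^Tg_{l-i}\in[0,1]$ do not depend on $l$. For fixed $i\geq0$ and $q\ge i$,
\[
\kappa_i=\frac{\sum_{j>i}(j-i)n_j}{\sum_jjn_j}\longrightarrow\theta^i\qquad(q\to\infty),
\]
by dominated convergence. The average of $M$ over $n$ consecutive steps has norm $n^{-1}\|[\kappa_{|k-l|}]_{k,l=1}^n\|$. Every window average is a convex combination of two such averages. So the network is admissible for large $q$.

Put $E_0=e^{\bA_bh}$, $E_1=e^{\bA h}$ and $\Xi_l=\Xi(lh)$. During step $l$, the vector $\Xi g_l$ evolves by $\bA$, and $\Xi(I-g_lg_l^T)$ evolves by $\bA_b$. Hence
\begin{equation}\label{step}
\Xi_{l+1}=E_0\Xi_l+(E_1-E_0)\Xi_lg_lg_l^T .
\end{equation}
The spectral radius of $E_0$ is at most $1$, so
\[
\Psi_q(z)=\sum_{i\ge1}\kappa_iz^{-i}E_0^{i-1}(E_1-E_0)
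\]
is holomorphic for $|z|>1$. As $q\to\infty$, locally uniformly there,
\[
\det(I-\Psi_q(z))\longrightarrow\det\Big(I-\big(\tfrac z\theta I-E_0\big)^{-1}(E_1-E_0)\Big)=\frac{\det(\frac z\theta I-E_1)}{\det(\frac z\theta I-E_0)} .
\]
An eigenvalue $\lambda$ of $A$ with real part $\rho$ is also an eigenvalue of $\bA$. So the limit has an isolated zero at $\theta e^{\lambda h}$, of modulus $e^{(\rho-\beta)h}>1$. By Hurwitz's theorem, for large $q$ there are $|z|>1$ and $\chi\ne0$ with $\Psi_q(z)\chi=\chi$. Then
\[
\Xi_l=\sum_{i\ge1}z^{l-i}E_0^{i-1}(E_1-E_0)\chi\,g_{l-i}^T
\]
satisfies $\Xi_lg_l=z^l\chi$ and solves (\ref{step}). Its real or imaginary part grows exponentially.

(2) Suppose a protocol achieves uniform leader-following consensus with rate $\alpha$. Shifting it as in Remark \ref{shift} gives one for $A+\frac\alpha2I$. By (1), $(\rho+\alpha/2)T\le x^*$, which proves (\ref{threshold}).

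Conversely, assume (\ref{threshold}). We construct a protocol that achieves uniform consensus. If $\rho<0$, take $u_i=0$. Otherwise, by Remark \ref{shift}, we may assume that $\rho>0$, that $A$ has no imaginary eigenvalue, and that $C_+$ is injective. In particular $(A,C)$ is detectable, and it suffices to verify (\ref{pick}).

In a rescaled real Jordan basis, $A_+=\Delta+\Omega+\epsilon\mathcal N$. Here $\Delta=\diag(\rho_j)$ with $0<\rho_j\le\rho$, the matrix $\Omega$ is skew-symmetric and commutes with $\Delta$, the matrix $\mathcal N$ is fixed, and $\epsilon>0$ is arbitrary. Let $\varphi>0$ be the eigenfunction of Lemma \ref{kernel} for $x=\rho T$, rescaled to $[0,T]$ and normalized by $\|\varphi\|=1$. Put $\Phi_0(s)=\varphi(s)e^{\Omega s}$, so that $R_{\Phi_0}=I$.

Let $g(t)=e^{A_+t}x$ for $t\le0$ and $g(t)=0$ for $t>0$. If $\epsilon$ were zero, the orthogonal factor $e^{\Omega t}$ would come out of the convolution, and for $x\ne0$,
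\[
\|\Phi_0*g\|^2=\sum_j\frac{x_j^2}{2\rho_j}\int_0^T\!\!\int_0^T\varphi(s)\varphi(s')e^{-\rho_j|s-s'|}\,ds\,ds'\ge T\vartheta(\rho T)\|g\|^2>cT\|g\|^2 .
\]
Both ends are quadratic forms in $x$ that depend continuously on $\epsilon$. So the strict inequality holds for some $\epsilon>0$. In the corresponding basis, let $C_+^+$ be a left inverse of $C_+$. Then $\Phi=\Phi_0C_+^+$ satisfies (\ref{pick}).
\epf

\begin{remark}\rm
If $\rho T>x^*$, time-varying protocol matrices do not help either, provided they are locally bounded and the same for all agents and networks. On the networks above, start from $\Xi_0=\chi_0g_0^T$ with $\chi_0=(x,0)$. Recursion (\ref{step}) holds with $E_0,E_1$ depending on $l$, so $\Xi_lg_l$ is a polynomial in $\kappa_1,\dots,\kappa_l$. At $\kappa_i=\theta^i$, the vector $\theta^{-l}\Xi_lg_l$ obeys the same recursion as for $\kappa_i=1$, which is the uncoupled motion. Hence $\Xi_lg_l\to\theta^l(e^{Alh}x,0)$ as $q\to\infty$. For suitable $x$, the tracking errors are therefore not even uniformly bounded over the admissible networks.
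\end{remark}

\section{Examples}

\noindent{\bf Example 1: harmonic oscillators.}
Consider the agents $\ddot p_i+\omega_0^2p_i=u_i$, with $\omega_0>0$, $y_i=\dot p_i$ and $u_i=kz_i$, $k>0$. Then $\bA_b$ is Hurwitz and
\[
F(s)=\frac{bks}{s^2+bks+\omega_0^2}.
\]
We have $\re F(\ii\omega)\le1$, with equality only at $\pm\omega_0$. So the only candidate in Corollary \ref{scalar} is the measure with mass $\frac12$ at each of $\pm\omega_0$. Its quadratic form has kernel $\cos\omega_0(s-s')$, whose norm on $L^2[0,T]$ is $\frac12(T+|\sin\omega_0T|/\omega_0)$. Therefore, for every $k>0$, uniform consensus holds if and only if
\[
\frac\delta b>\frac12\Big(1-\frac{|\sin\omega_0T|}{\omega_0T}\Big).
\]
For $\delta/b=0.45$, it holds for small $T$, fails at $\omega_0T=\pi$, holds again at $\omega_0T=3\pi/2$, and fails for $\omega_0T\ge10$. Thus the successful window lengths of a protocol need not form an interval. This does not conflict with convergence on each single network with a dwell time \cite{su}. Where the inequality fails, there are periodic admissible leaderless networks with arbitrarily small decay rate.

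\medskip\noindent{\bf Example 2: full state or one output.}
Let $(A,B)$ be stabilizable, with $\rho>0$ and no imaginary eigenvalue. For $C=I$, Theorem \ref{critical} gives the critical window $T^*=x^*/\rho$. If $\delta/b=1-2/\pi$, then $w=\pi/2$ and $T^*=\pi/(2\rho)$. As $\delta/b\to0$,
\[
T^*\sim\frac{3\delta}{b\rho}.
\]

Now let the output be scalar and detectable. Condition (\ref{pick}) becomes $\zeta(T)>1-\delta/b$, where
\[
\zeta(T)=\sup_{\Phi\ne0}\ \min_{0\ne y\in\mathcal U}\frac{\|\Phi*y\|^2}{T\|\Phi\|^2\|y\|^2}.
\]
Let $W$ solve $A_+^TW+WA_+=C_+^TC_+$, and normalize $\|y\|^2=x^TWx=1$. The autocorrelation of $y$ is
\[
x^Te^{-A_+^T|t|}Wx=1-\tfrac12(C_+x)^2|t|+O(t^2).
\]
The largest value of $(C_+x)^2$ is $C_+W^{-1}C_+^T=2\tr A_+$. A constant filter gives $\zeta(T)\ge1-\frac T3\tr A_++O(T^2)$. For the maximizing $y$, first-order perturbation of the top eigenvalue of the autocorrelation kernel gives the matching upper bound. Hence
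\[
\zeta(T)=1-\tfrac13T\tr A_++O(T^2).
\]
For short windows, the required connectivity is thus governed by the largest real part of an eigenvalue under state measurement, and by the sum of the unstable eigenvalues under a single output.

\section{Conclusions}

For weighted undirected networks of arbitrary size, the smallness hypothesis of the averaging method can be replaced by an exact frequency-domain test for uniform consensus. The test also decides which agents admit an LTI protocol with message exchange. Under state measurement it gives the critical window in closed form.

Three questions are left open. The necessity parts of Theorems \ref{main} and \ref{exist} use leaderless networks, and outside the setting of Theorem \ref{critical} we do not have an exact test for leader-following networks alone. The best protocol without messages is not determined here. Directed networks appear to need a different description of their averages.

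\section*{Appendix}

We first recall Mehler's formula; see \cite[Chapter 4]{janson}. Let $\gamma$ be the standard Gaussian measure on $\R^\ell$, let $\xi$ have law $\gamma$, and let $0\preceq M\prec I$. The law of $Mx+(I-M^2)^{1/2}\xi$ has a density $k_M(x,\cdot)$ with respect to $\gamma$. The kernel $k_M$ is continuous, pointwise positive, symmetric and positive semidefinite. The space $L^2(\gamma)$ is the orthogonal sum of the Hermite subspaces of degrees $n=0,1,\dots$, and the $n$th of these is identified with the symmetric $n$-tensors on $\R^\ell$. On it, the operator with kernel $k_M$ acts as $M^{\otimes n}$.

\medskip\noindent{\bf Proof of Lemma \ref{realize}:}
Let $M_1,\dots,M_J\in\R^{\ell\times\ell}$ be the values of $M$. Put $k_j=k_{M_j}$ and $\beta=\max_j\|M_j\|<1$. The fractions $\pi_j(t)$ of the window $[t,t+T]$ spent at $M_j$ are periodic and piecewise affine in $t$. So every vector $\pi(t)$ is a convex combination of finitely many of them, and it suffices to check the averaged bound for these. For each of them, write $\bar M=\sum_j\pi_jM_j$, and use a bar in the same way for other averages. By hypothesis $\|\bar M\|<c$.

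\smallskip\noindent\emph{A continuum of agents.}
For $n\ge1$ we have
\[
0\preceq\sum_j\pi_jM_j^{\otimes n}\preceq\bar M\otimes I\otimes\dots\otimes I .
\]
So the operator with kernel $\bar k-1$ has norm at most $\|\bar M\|$ on $L^2(\gamma)$.

Let $\gamma_r$ be $\gamma$ conditioned on the ball $B_r=\{|x|\le r\}$. On $L^2(\gamma_r)$, the operator $\mathcal K$ with kernel $\bar k-1$ has norm at most $\|\bar M\|/\gamma(B_r)$. Define the row vector $u(x)=(1,x^T/\sigma_r)$, where $\sigma_r^2=\int x_1^2\,d\gamma_r$. Its entries are orthonormal in $L^2(\gamma_r)$. With $\hat M_j=\diag(1,M_j)$, we have $\int k_j(x,y)u(y)\,d\gamma(y)=u(x)\hat M_j$.

If $|x|\le r$, the point $M_jx+(I-M_j^2)^{1/2}\xi$ can leave $B_r$ only when $|\xi|>(1-\beta)r$. Gaussian tails decay faster than any power of $r$. We can therefore fix $r\ge8/(1-\theta)$ so large that each $\|\mathcal K\|<c$, that $|u|<2r$ on $B_r$, and that
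\begin{equation}\label{resid}
\max_j\ \max_{x\in B_r}\Big|\int k_j(x,y)u(y)\,d\gamma_r(y)-u(x)\hat M_j\Big|<r^{-3}.
\end{equation}

\smallskip\noindent\emph{Finitely many agents.}
Choose points $x^1,\dots,x^N\in B_r$ whose empirical measures converge weakly to $\gamma_r$ as $N\to\infty$. Put $W_j=N^{-1}[k_j(x^a,x^{a'})]_{a,a'}$. This matrix is positive semidefinite and has positive entries. For each integer $p\ge1$,
\[
\tr\big(\bar W-\one\one^T/N\big)^{2p}\longrightarrow\tr\mathcal K^{2p}\qquad(N\to\infty),
\]
and $(\tr\mathcal K^{2p})^{1/2p}\to\|\mathcal K\|$ as $p\to\infty$. Hence, for large $N$,
\begin{equation}\label{gap}
\|\bar W-\one\one^T/N\|<c .
\end{equation}

The matrix with rows $u(x^a)/\sqrt N$ has Gram matrix tending to $I$. Gram--Schmidt orthonormalization multiplies it on the right by a matrix tending to $I$, and gives $\hat U=(\one/\sqrt N,\ U)$. Put $R_j=W_j\hat U-\hat U\hat M_j$. The empirical versions of the integrals in (\ref{resid}) converge uniformly in $x$, by equicontinuity. So for large $N$, the rows of $\hat U$ have norm at most $2r/\sqrt N$, and the rows of $R_j$ have norm at most $r^{-3}/\sqrt N$. In particular $\|\hat U^TR_j\|\le r^{-3}$.

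\smallskip\noindent\emph{An exact invariant subspace.}
Let $\Pi=\hat U\hat U^T$ and
\[
W_j'=\hat U\hat M_j\hat U^T+(I-\Pi)W_j(I-\Pi).
\]
Then $W_j'\succeq0$, $W_j'\one=\one$ and $W_j'U=UM_j$. Also
\[
W_j'-W_j=-\hat UR_j^T-R_j\hat U^T+\hat U(\hat U^TR_j)\hat U^T ,
\]
whose entries are at most $(4r^{-2}+4r^{-1})/N\le(1-\theta)/N$ in absolute value. Hence
\[
W_j''=\theta W_j'+(1-\theta)\one\one^T/N
\]
is symmetric and positive semidefinite, with nonnegative entries and unit row sums. So $\cH_j=b(I-W_j'')$ is the Laplacian of a weighted undirected graph, and $\cH_j\preceq bI$.

Use $\cH_j$ whenever $M(t)=M_j$. Then $(I-\cH(t)/b)U=\theta UM(t)$. The space $\one^\perp$ is the orthogonal sum of the ranges of $U$ and $I-\Pi$, and both are invariant under every $W_j''$. On the first, $\bar W''$ acts as $\theta\bar M$. On the second, it is $\theta$ times a compression of $\bar W-\one\one^T/N$. By (\ref{gap}), $\bar W''\preceq cI$ on $\one^\perp$, which is the second condition in (\ref{adm}).
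\epf

\end{document}
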